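# Bounds for causal mediation effects under a confounder with few levels

Claude

*Autonomous unpublished manuscript*

## Abstract

When mediators and outcome share an unmeasured confounder, the sharp bounds on separable effects are known to equal those on natural effects. This suggests that cross-world independence has no value under confounding, but the existing argument allows the confounder one level for every response type. In this work, we ask how many levels are needed. For any number of sequential categorical mediators, three levels generate the whole nonparametric interval for any one unobserved treatment arm. Two levels do not suffice, and the sharp bound under a binary confounder is NP-hard to compute. For $d$ arms considered jointly, the number of levels needed lies between $2^d$ and $12\cdot 2^d$. With fewer levels, cross-world independence can be very informative. Under an observable overlap condition, it limits the sum of the squared mediator-specific indirect effects to the order of the logarithm of the number of levels. Without it, this sum can grow linearly in the number of mediators even when there is no confounder.

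## 1 Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) compare outcomes for which the mediator responds to one treatment while the outcome responds to another. Their identification requires independence between counterfactuals from different worlds. Separable effects (Robins and Richardson, 2011) instead compare arms of a hypothetical trial in which components of the treatment are assigned separately. If the treatment has such components and all confounders are measured, single-world assumptions identify the separable effects but only bound the natural effects.

With unmeasured confounding, neither type of effect is identified. Sjölander (2009) gave sharp bounds on natural effects for one binary mediator, and Gabriel et al. (2023) did so for two. Breum et al. (2025) found that the sharp bounds on separable effects are the same. They concluded that cross-world independence should not guide the choice of estimand when confounding is likely.

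These bounds optimize over all distributions of response types, in the manner of Balke and Pearl (1997). With two binary mediators and a binary outcome there are 16,384 types. A confounder that records the type makes every counterfactual constant within its levels, so that all conditional independence assumptions hold trivially. The agreement between the frameworks might therefore be an artifact of allowing so rich a confounder. An investigator who is concerned about one genotype, or a few disease subtypes, might hope for narrower bounds.

In this work, we determine how many levels the confounder needs before cross-world independence stops being informative. For an effect that compares one hypothetical arm with an observed arm, the answer is three, however many mediators there are. For $d$ hypothetical arms considered together, it is of order $2^d$. We also give a new bound on many indirect effects at once, which holds for separable effects and fails for natural effects under single-world assumptions.

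Section 2 introduces the setting and the causal models, and Section 3 the estimands. Section 4 recalls the previous bounds. The new results are stated in Section 5 and compared with earlier work in Section 6. Section 7 gives two numerical examples, and Section 8 concludes. The remaining proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Setting: sequential mediators

Let $A$ be a randomized binary treatment, $M=(M_1,\dots,M_k)$ a sequence of mediators and $Y=M_{k+1}$ a binary outcome. Each mediator has finitely many levels, including $0$ and $1$. We observe the laws $p_0$ and $p_1$ of $V=(M,Y)$ given $A=0$ and $A=1$, and use the same symbols for their marginals and conditionals.

A *history* is a value $g$ of $M_{<i}=(M_1,\dots,M_{i-1})$. Let $M_i(a,g)$ be the potential value of the $i$th variable when it responds to treatment $a$ and the earlier mediators are set to $g$. Settings I and II of Breum et al. (2025) are the cases $k=1$ and $k=2$ with binary mediators. In Setting II, their $(L,M)$ is our $(M_1,M_2)$.

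### 2.2 Single-world and cross-world models given the confounder

Let $\mathcal R$ be the model that assumes only randomization: $A$ is independent of the collection of potential values.

For the other models, suppose that there is a baseline variable $U$ with at most $r$ levels, which we call *classes*, and that $A$ is independent of $U$ and the potential values jointly. For $\alpha\in\{0,1\}^{k+1}$, consider the condition that, for every $m$,

$$
M_1(\alpha_1),\ M_2(\alpha_2,m_1),\ \dots,\ Y(\alpha_{k+1},m)\quad\text{are mutually independent given }U. \tag{1}
$$

- The model $\mathcal N_r$ assumes (1) for the constant vectors $\alpha=\mathbf 0$ and $\alpha=\mathbf 1$. This is the single-world (FFRCISTG) model given $U$.
- The model $\mathcal S_r$ assumes (1) for every $\alpha$.

In the natural effects framework, $\mathcal S_r$ adds cross-world independence given $U$. In the separable effects framework, each $\alpha$ is itself a single world, and $\mathcal S_r$ says that $U$ is the only confounder. We have $\mathcal S_r\subseteq\mathcal N_r\subseteq\mathcal R$.

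## 3 Estimands and identification

We call $\alpha$ an *arm*. It generates values recursively by $M_i^\alpha=M_i(\alpha_i,M^\alpha_{<i})$, and we write

$$
\theta(\alpha)=\Pr(Y^\alpha=1).
$$

Only the arms $\mathbf 0$ and $\mathbf 1$ are observed. Separable effects, and the corresponding natural effects, are differences $\theta(\alpha)-\theta(\beta)$.

In Setting II, Breum et al. consider three expanded models. In (a), both mediators respond to the indirect component, and $\mathrm{SDE}(0)=\theta(0,0,1)-\theta(\mathbf 0)$. In (b), the first mediator responds to the direct component, and $\mathrm{SDE}(0)=\theta(1,0,1)-\theta(\mathbf 0)$. In (c), each variable has its own component, and an effect may involve two unobserved arms.

Put $w_u=\Pr(U=u)$ and define the *kernels* $\kappa_u^a(x\mid g)=\Pr\{M_i(a,g)=x\mid U=u\}$. Under $\mathcal S_r$,

$$
\theta(\alpha)=\sum_u w_u\sum_m \kappa_u^{\alpha_{k+1}}(1\mid m)\prod_{i=1}^k\kappa_u^{\alpha_i}(m_i\mid m_{<i}). \tag{2}
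$$

When the kernels are positive, this is the usual mediation formula adjusted for $U$. Every choice of weights and kernels arises from a structural equation model with independent errors. Our results are therefore the same whether one assumes independent errors, or assumes (1) only for the observed arms and the arms of interest.

The *identified set* of a parameter under a model is the set of its values over the members of the model that reproduce $p_0$ and $p_1$.

## 4 Previous bounds

Fix a non-constant arm $\alpha$ and put $a=\alpha_{k+1}$. Let $s$ be the last index with $\alpha_s\ne a$, and let $H=(M_1,\dots,M_s)$. For $y\in\{0,1\}$, define

$$
b_y=\max\Big\{0,\ \max_h\big[p_{1-a}(H=h)+p_a(H=h,Y=y)-1\big]\Big\}.
$$

If an individual has the same value of $H$ in the two observed arms, then arm $\alpha$ generates that value too, and $Y^\alpha$ equals the outcome under treatment $a$. The Fréchet inequality then gives $\Pr(Y^\alpha=y)\ge b_y$. Hence, under $\mathcal R$,

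$$
b_1\le\theta(\alpha)\le 1-b_0. \tag{3}
$$

After subtracting an observed risk, these are the bounds of Sjölander (2009) in Setting I. In models (a) and (b) of Setting II, where $s=2$, they are the bounds of Gabriel et al. (2023) and Breum et al. (2025). Their validity for general $k$ is routine. Our concern is which confounders attain them.

## 5 Novel bounds results

### 5.1 One unobserved arm

**Result 1.** *For every $k$, every observed law, every non-constant arm $\alpha$ and every $r\ge3$, the identified set of $\theta(\alpha)$ is the interval $[b_1,1-b_0]$ under each of $\mathcal S_r$, $\mathcal N_r$ and $\mathcal R$.*

Suppose, then, that one assumes separability, independent errors, and that all confounding comes from a single variable with three levels. Together, these assumptions exclude no value of $\theta(\alpha)$ that randomization alone allows. This covers every direct and indirect effect in Setting I and in models (a) and (b), as well as their versions with any number of repeated measurements.

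The number three cannot be lowered.

**Result 2.** *Let $\alpha=(0,\dots,0,1)$, let $p_0$ and $p_1$ be strictly positive, and give each value $m$ the weight $x_m=p_0(M=m)+p_1(M=m,Y=0)$.*

1. *If some $x_m\ge1$, the upper bound in (3) is attained under $\mathcal S_2$. Otherwise, it is attained if and only if the values $m$ can be divided into two groups, each of total weight at most $1$.*
2. *Deciding whether it is attained is NP-complete, even for one categorical mediator.*
3. *With two binary mediators, there is a strictly positive observed law for which it is attained under $\mathcal N_1$ but not under $\mathcal S_2$.*

The statements for the lower bound follow by recoding $Y$. By part 1, a binary confounder attains both bounds in Setting I. By part 3, the agreement between natural and separable bounds can fail for a binary confounder in Setting II. The sharp bounds under $\mathcal S_r$ thus have closed forms for $r=1$ and for $r\ge3$, but are NP-hard to compute exactly for $r=2$.

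### 5.2 Several unobserved arms

An analysis with several mediators usually reports several effects, and the same confounder must account for all of them. For $i\le k$, let $\omega^i$ be the arm with $0$ in position $i$ and $1$ elsewhere. It withholds only the component that acts on $M_i$.

**Result 3.**

1. *For every $k$, every observed law and any $d$ arms, the joint identified set of their risks is the same under $\mathcal S_r$, $\mathcal N_r$ and $\mathcal R$ whenever $r\ge12\cdot2^d$.*
2. *Let $d\le k$, and let $V$ be uniform on $\{0,1\}^{k+1}$ in both observed arms. Then $\theta(\omega^1)=\dots=\theta(\omega^d)=1$ is attained under $\mathcal N_1$, but not under $\mathcal S_r$ for any $r<2^d$.*

The number of levels needed is therefore governed by the number of arms, and does not otherwise grow with the number of mediators or of their categories. For $d=2$, the proof gives 31 classes. This covers all remaining effects in model (c).

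The next result quantifies what cross-world independence contributes when $U$ is small. Let

$$
\tau_i=\theta(\mathbf 1)-\theta(\omega^i)
$$

be the indirect effect of the component that acts on $M_i$. Logarithms are natural unless indicated.

**Result 4.** *Suppose that $p_1(M_i=x\mid M_{<i}=g)\ge\varepsilon>0$ for all $i\le k$, $x$ and $g$, and put $\lambda=-\log(1-\varepsilon)$. Under $\mathcal S_r$, let $I\le\log r$ be the mutual information between $U$ and $M$ given $A=1$. Then, for every $k$,*

$$
\sum_{i=1}^k\tau_i^2\le\frac1\lambda\left\{I+1+\log\frac{I+2}{\lambda}\right\}. \tag{4}
$$

*For $\varepsilon=1/2$ and every $j\le k$, there is a member of $\mathcal S_{2^j}$ with $\sum_i\tau_i^2=j=I/\lambda$.*

The overlap condition concerns only the observed law. No overlap is assumed within classes. For balanced binary mediators, the sum is at most $\log_2r+O(\log\log r)$ as $r\to\infty$, and the leading term is sharp. To first order, each bit of the confounder allows one indirect effect of maximal size. In contrast, the member of $\mathcal N_1$ in Section 7.2 has $\sum_i\tau_i^2=k/4$.

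### 5.3 Positivity

Our constructions use kernels that contain zeros, whereas identification with a measured $U$ requires positivity. Imposing positivity does not narrow the bounds.

**Result 5.** *If $p_0$ and $p_1$ are strictly positive, requiring all kernels to be strictly positive does not change the closure of the identified set of any vector of risks under $\mathcal S_r$.*

In particular, adjusting the mediation formula for one omitted covariate with three levels can move it arbitrarily close to any point of (3). Table 1 gives an overview.

**Table 1.** Agreement between the identified sets under $\mathcal S_r$ and $\mathcal N_r$.

| Estimand | Sets can differ | Sets always agree, and equal the set under $\mathcal R$ |
|---|---|---|
| One arm | $r\le2$ | $r\ge3$ |
| $d$ arms jointly | $r<2^d$ | $r\ge12\cdot2^d$ |

## 6 Relation of novel and previous results

General theorems already show that latent variables may be taken to be finite. Zhang et al. (2022) use one level for each response type, a number that is doubly exponential in $k$. The Carathéodory argument of Rosset et al. (2018), applied to the observed law together with $\theta(\alpha)$, gives a number proportional to the size of the observed table. This is exponential in $k$. Result 1 replaces these numbers by the optimal constant. Result 3 determines the dependence on the number of arms within a factor of 12.

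The complexity of a confounder has been used as a sensitivity parameter for total effects. Jiang et al. (2023) bound its entropy and study the threshold above which this restriction gives no improvement. Jun and Zincenko (2026) restrict the number of latent types and find a cutoff below which the identified set shrinks. Our question is in the same spirit, but concerns mediation and the value of cross-world independence. Ding and VanderWeele (2016) and Ohnishi and Li (2026) bound mediation effects by restricting the strength of confounding, which we leave unrestricted.

## 7 Numerical examples

### 7.1 Two mediators

In both observed arms, let $(M_1,M_2)$ equal $00$, $01$, $10$ and $11$ with probabilities $0.3$, $0.3$, $0.3$ and $0.1$. Let $\Pr(Y=1\mid M,A)=0.3$. Treatment is associated with nothing, and under $\mathcal S_1$ every separable effect is zero.

**Table 2.** Values of $\Pr(U=u,M=m\mid A=a)$ for a confounder with three levels.

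| $u$ | $a$ | $m=00$ | $m=01$ | $m=10$ | $m=11$ |
|---|---|---|---|---|---|
| 1 | 0 | 0 | 0.20 | 0.20 | 0 |
| 1 | 1 | 0.30 | 0 | 0 | 0.10 |
| 2 | 0 | 0.15 | 0 | 0.10 | 0.05 |
| 2 | 1 | 0 | 0.30 | 0 | 0 |
| 3 | 0 | 0.15 | 0.10 | 0 | 0.05 |
| 3 | 1 | 0 | 0 | 0.30 | 0 |

The confounder in Table 2 reproduces the observed mediator laws. In each class, the arms $(0,0,1)$ and $(1,0,1)$ generate only mediator values that never occur in that class under treatment. The outcome kernel at those values is unconstrained. Thus $\mathrm{SDE}(0)$ can take any value in $[-0.3,0.7]$, in model (a) or (b).

The weights in Result 2 are $0.51$, $0.51$, $0.51$ and $0.17$, which cannot be divided into two groups of weight at most $1$. Identified sets under $\mathcal S_r$ are compact, by (2). With a binary confounder, the sharp upper bound on $\mathrm{SDE}(0)$ in model (a) is therefore strictly below $0.7$.

The natural direct effect reaches $0.7$ with no confounder. Generate all potential mediator values and all $Y(0,m)$ independently from the observed conditional laws. Set $Y(1,m)=1$ if $M^{\mathbf 0}=m$. Otherwise, draw $Y(1,m)$ independently with success probability $\{0.3-p_0(m)\}/\{1-p_0(m)\}$. Each $Y(1,m)$ has mean $0.3$ and is independent of the potential mediator values under treatment. This is a member of $\mathcal N_1$ with $\theta(0,0,1)=1$, which proves part 3 of Result 2.

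### 7.2 Many mediators

Let $R_1,\dots,R_k,Z,Z'$ be independent fair bits, and let $\oplus$ denote addition modulo 2. Put $W=Z\oplus R_1\oplus\dots\oplus R_k$, and define

$$
\begin{aligned}
M_i(1,g)&=R_i, & Y(1,m)&=Z\oplus m_1\oplus\dots\oplus m_k,\\
M_i(0,g)&=R_i\oplus W\oplus1, & Y(0,m)&=Z'.
\end{aligned}
$$

Since $W$ is independent of $(R_1,\dots,R_k)$, the variables in (1) are independent fair bits for both constant arms. This is a member of $\mathcal N_1$ with uniform observed laws. In arm $\omega^i$ the outcome is $W\oplus W\oplus1=1$, so $\tau_i=-1/2$ for every $i$.

By Result 1, a member of $\mathcal S_3$ with the same observed law can reproduce any one of these $k$ effects. By (4), every such member has $\sum_i\tau_i^2<5.2$, however large $k$ is.

## 8 Discussion

For a single effect, our results strengthen the conclusion of Breum et al. (2025). The agreement between natural and separable bounds does not depend on a complicated confounder. The three-level confounders that we construct are strong, so assumptions on the strength of confounding may still help.

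For many effects, the conclusion changes. With a simple confounder, the two frameworks give the same interval for each $\tau_i$ but can give very different joint sets. Reporting the intervals one at a time hides this difference.

We have not determined the exact number of levels for $d\ge2$. We have also not treated nested counterfactuals in which the same mediator takes different values along different paths (Daniel et al., 2015), since these do not correspond to arms of a separable trial. All results concern population laws, and we have not considered inference.

---

# Supplementary Materials

## S1 Conventions and a splitting lemma

Let $P_u^a$ be the law of $V$ in class $u$ under treatment $a$. We specify a class by two measures $\mu_u=w_uP_u^0$ and $\nu_u=w_uP_u^1$ of equal mass $w_u$. Classes of mass zero are discarded. The observed law is reproduced exactly when $\sum_u\mu_u=p_0$ and $\sum_u\nu_u=p_1$.

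The kernel $\kappa_u^a(\cdot\mid g)$ is determined by $P_u^a$ if $P_u^a(g)>0$. Otherwise it is *free*: changing it does not affect the observed law. Free kernels that we do not mention are chosen arbitrarily.

**Lemma S1.** *Let $\mu$ and $\nu$ be measures of equal mass $c$ on a finite set, and let $H$ be a function on that set with $\mu(H=h)+\nu(H=h)\le c$ for all $h$. Suppose some values of $H$ are arranged in disjoint pairs. Then $\mu=\sum_{u=1}^3\mu_u$ and $\nu=\sum_{u=1}^3\nu_u$, where for each $u$:*

- *$\mu_u$ and $\nu_u$ have equal mass;*
- *no value of $H$ has positive mass under both $\mu_u$ and $\nu_u$;*
- *$\nu_u$ gives positive mass to at most one member of each pair.*

*Proof.* The case $c=0$ is trivial, so rescale to $c=1$. Give $h$ the weight $\mu(H=h)+\nu(H=h)$. The weights are at most $1$ and sum to $2$. In decreasing order of weight, place the values in three bins $G_1,G_2,G_3$ of capacity $1$, never placing partners together.

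Suppose a value of weight $x$ cannot be placed. Then two bins have load greater than $1-x$. The third either contains its partner or has load greater than $1-x\ge0$. In either case it contains an earlier value, of weight at least $x$. The total weight then exceeds $2(1-x)+x+x=2$, a contradiction.

We now seek a nonnegative $3\times3$ matrix $T$ with zero diagonal, row sums $\nu(H\in G_u)$ and column sums $\mu(H\in G_u)$. By the supply–demand theorem (Gale, 1957), it exists if the total of each set of rows is at most the total of the columns available to that set. For one row, this is the capacity constraint on its bin. Two or more rows have all columns available.

Let $\nu_u$ be the restriction of $\nu$ to $\{H\in G_u\}$, and let $\mu_u=\sum_{v}T_{uv}\,\mu(\cdot\mid H\in G_v)$, omitting terms with $T_{uv}=0$. These measures have the stated properties. ∎

## S2 Proof of Result 1

By (3) and the inclusions between the models, it suffices to attain every point of $[b_1,1-b_0]$ under $\mathcal S_3$. By symmetry, take $\alpha_{k+1}=1$. Then $\alpha_s=0$, and $\alpha_i=1$ for $i>s$.

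Fix $t\in[0,1]$, and in every class set all free outcome kernels $\kappa_u^1(1\mid m)$ equal to $t$. For a given class, let $G$ be the support of $H$ under $P_u^1$. We say that arm $\alpha$ *escapes* if it generates a value of $H$ outside $G$. After an escape, the outcome equals $1$ with probability $t$.

We first note that escape can be made certain in any class with the following two properties:

- (E1) $P_u^0(H\in G)=0$.
- (E2) Every value of $M_{<s}$ has an extension to a value of $H$ outside $G$.

Indeed, stage $s$ uses $\kappa_u^0(\cdot\mid g)$. If this kernel is determined, it leads outside $G$ by (E1). If it is free, we choose it to do so by (E2).

### S2.1 The case $p_0(h)+p_1(h)\le1$ for all $h$

Here $b_0=b_1=0$. Apply Lemma S1 to $p_0$ and $p_1$, pairing $(g,0)$ with $(g,1)$ for each value $g$ of $M_{<s}$. All three classes satisfy (E1) and (E2). Hence $\theta(\alpha)=t$, which is arbitrary.

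### S2.2 The case $\delta=p_0(h^*)+p_1(h^*)-1>0$ for some $h^*$

Every other $h$ has $p_0(h)+p_1(h)<1$. Therefore

$$
b_1=\max\{0,\ \delta-p_1(h^*,Y=0)\},\qquad 1-b_0=1-\delta+\min\{\delta,\ p_1(h^*,Y=1)\}.
$$

Choose a measure $\rho\le p_1$ of mass $\delta$ on $\{H=h^*\}$, and put $z=\rho(Y=1)$. We can give $z$ any value between $b_1$ and $\min\{\delta,p_1(h^*,Y=1)\}$. It is thus enough to construct three classes with

$$
\theta(\alpha)=z+(1-\delta)t. \tag{S1}
$$

For $h\ne h^*$, let $D(h)$ be the first index at which $h$ differs from $h^*$. Define

$$
B=\{h\ne h^*:\ \alpha_{D(h)}=1,\ h_s=0\},\qquad C=\{h\ne h^*\}\setminus B.
$$

Writing $p|_S$ for the restriction of $p$ to $\{H\in S\}$, take

$$
\begin{aligned}
\nu_1&=p_1|_{\{h^*\}}-\rho, & \mu_1&=p_0|_{B\cup C},\\
\nu_2&=\rho+p_1|_B, & \mu_2&=w_2\,p_0(\cdot\mid H=h^*),\\
\nu_3&=p_1|_C, & \mu_3&=w_3\,p_0(\cdot\mid H=h^*),
\end{aligned}
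$$

where $w_u$ is the mass of $\nu_u$. Since $w_1=1-p_0(h^*)$ and $w_2+w_3=p_0(h^*)$, the masses match and the observed law is reproduced.

Class 1 satisfies (E1) and (E2), so it contributes $w_1t$ to $\theta(\alpha)$.

In classes 2 and 3, the kernels $\kappa_u^0$ follow $h^*$ deterministically. Arm $\alpha$ can therefore first leave $h^*$ only at a stage $i$ with $\alpha_i=1$, and such a stage precedes $s$. After such a departure, the kernel used at stage $s$ is free. Choose it to give $M_s=1$ in class 2 and $M_s=0$ in class 3.

In class 3, arm $\alpha$ now generates $H\in\{h^*\}\cup B$, while $G\subseteq C$. Escape is certain, and the contribution is $w_3t$.

In class 2, arm $\alpha$ generates $H\in\{h^*\}\cup C$, while $G\subseteq\{h^*\}\cup B$. It escapes unless $H=h^*$. No element of $B$ first leaves $h^*$ at a stage with $\alpha_i=0$. At those stages along $h^*$, the kernels $\kappa_2^1$ and $\kappa_2^0$ are therefore the same point mass. It follows that arm $\alpha$ reaches $h^*$ with probability $P_2^1(h^*)=\delta/w_2$. From there it uses only the kernels $\kappa_2^1$, and has $Y=1$ with probability $z/\delta$. The contribution is $z+(w_2-\delta)t$.

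Adding the three contributions gives (S1). ∎

## S3 Proof of Result 2

Here $H=M$, and in class $u$ arm $\alpha$ draws $M$ from $P_u^0$. In the constructions below, all free outcome kernels give $Y=1$.

**Part 1.** Suppose that the largest weight satisfies $x_{m^*}\ge1$. Let $\nu_1$ be the restriction of $p_1$ to $\{M=m^*,Y=0\}$. Let $\mu_1$ consist of all of $p_0$ on $\{M\ne m^*\}$, together with mass $x_{m^*}-1$ from $\{M=m^*\}$. The two masses agree. Put the remainder in class 2. Arm $\alpha$ has $Y=0$ exactly when $U=1$ and $M=m^*$, which has probability $x_{m^*}-1=b_0$.

Now suppose that all $x_m<1$, so that the upper bound is $1$. Assume that it is attained, and let $S_u$ be the support of $M$ under $\mu_u$. Then $\nu_u(M\in S_u,Y=0)=0$. Positivity of $p_0$ shows that $S_1$ and $S_2$ cover all values, and positivity of $p_1$ shows that they are disjoint. Hence $w_u=p_0(S_u)$. All of the mass $p_1(M\in S_u,Y=0)$ belongs to the other class, so

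$$
p_1(M\in S_u,Y=0)\le1-p_0(S_u),\qquad u=1,2. \tag{S2}
$$

This says that both groups have weight at most $1$.

Conversely, take a partition satisfying (S2), and let $\mu_u$ be the restriction of $p_0$ to $S_u$. Assign the mass of $p_1$ on $\{M\in S_u,Y=0\}$ to the other class, where it fits by (S2). Divide the mass of $p_1$ on $\{Y=1\}$ so that each $\nu_u$ has the same mass as $\mu_u$. Then $\theta(\alpha)=1$.

**Part 2.** Part 1 shows that the problem is in NP for rational input. The problem PARTITION asks whether positive integers $n_1,\dots,n_K$, with sum $N$, can be divided into two groups of equal sum. It is NP-complete (Karp, 1972), and we may assume that every $n_m\le N/2$.

Take $p_0(m)=p_1(m)=n_m/N$ and $\Pr(Y=1\mid M,A)=q=1/(N+1)$. Then $x_m=(2-q)n_m/N<1$. Because

$$
\frac N2<\frac N{2-q}<\frac{N+1}2,
$$

a group has weight at most $1$ exactly when its integers sum to at most $N/2$. The bound is thus attained exactly when the PARTITION instance has a solution.

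Part 3 was proved in Section 7.1. ∎

## S4 Proof of Result 3

### S4.1 Upper bound on the number of classes

Let $\mathcal A$ consist of the $d$ arms together with $\mathbf 0$ and $\mathbf 1$. For each two distinct members of $\mathcal A$, record the last index at which they differ. Let $j_1<\dots<j_n$ be the recorded indices that are at most $k$, and put $j_0=0$.

We have $n\le d$. To see this, partition $\mathcal A$ according to $(\alpha_i,\dots,\alpha_{k+1})$. There are two blocks for $i=k+1$. As $i$ decreases, the number of blocks increases at each $j_\ell$, and it never exceeds $d+2$.

Fix a member of $\mathcal R$ that reproduces the observed law. Let $D$ be the first index at which $M^{\mathbf 0}$ and $M^{\mathbf 1}$ differ, with $D=k+1$ if they agree. Divide the population into *layers*: layer $\ell\le n$ is $\{j_{\ell-1}<D\le j_\ell\}$, and layer $n+1$ is $\{D>j_n\}$. We replace each layer of positive probability by a few classes, preserving its laws of $V^{\mathbf 0}$ and $V^{\mathbf 1}$ and its risks in all arms of $\mathcal A$.

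In layer $\ell$, define the *signature* of $\alpha$ to be $(\alpha_{j_\ell},\dots,\alpha_{j_n},\alpha_{k+1})$. Two arms of $\mathcal A$ with the same signature agree at every index after $j_{\ell-1}$. For an individual in this layer, all arms generate the same first $j_{\ell-1}$ mediators. Arms of $\mathcal A$ with the same signature $\sigma$ therefore have the same outcome. Write $t_\sigma$ for its mean in the layer.

**Layer $n+1$.** Use one class, whose laws $P^0$ and $P^1$ are those of $V^{\mathbf 0}$ and $V^{\mathbf 1}$ in the layer. They give the same law to the first $j_n$ mediators, and every arm of $\mathcal A$ is constant after index $j_n$. In this class, arm $\alpha$ therefore has law $P^{\alpha_{k+1}}$, which gives the required risk.

**Layer $\ell\le n$: the classes.** Put $J=\{j_\ell,\dots,j_n\}$ and $f=|J|$. For each value $g$ of the first $j_{\ell-1}$ mediators, consider the individuals in the layer whose common history is $g$. Let $\mu^g$ and $\nu^g$ be the unnormalized laws of $V^{\mathbf 0}$ and $V^{\mathbf 1}$ on this event. These individuals have different values of $H=(M_1,\dots,M_{j_\ell})$ in the two observed arms. Lemma S1 therefore applies, and splits $(\mu^g,\nu^g)$ into three pairs of measures.

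Split each measure in such a pair into $2^f$ pieces according to the indicators $1\{M_j=0\}$, $j\in J$. Lay the two lists of pieces along an interval whose length is their common mass, and cut at all end points. This is the north-west corner rule for transportation problems. It gives at most $2^{f+1}-1$ pairs of measures of equal mass, each measure proportional to a single piece.

For each $g$, number the resulting pairs, of which there are at most $3(2^{f+1}-1)$. Form class $u$ by summing the $u$th pair over $g$. Every class has the following properties.

1. $P_u^0$ and $P_u^1$ give the same law to the first $j_{\ell-1}$ mediators.
2. They give disjoint supports to the first $j_\ell$ mediators.
3. At each stage $j\in J$, every determined kernel omits at least one level.

Property 3 holds because the history before stage $j$ determines $g$. Given $g$, either $M_j=0$ always or $M_j\ne0$ always under $P_u^a$.

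**Layer $\ell\le n$: the free kernels.** At every stage $j\in J$ and every history, we make the supports of $\kappa_u^0$ and $\kappa_u^1$ disjoint. If both kernels are determined, property 2 shows that $j=j_\ell$ and that they are already disjoint. If exactly one is determined, put the other on a level that it omits. If both are free, put them on levels $0$ and $1$. Fix the other free mediator kernels arbitrarily.

Within the class, a mediator sequence generated with positive probability by arm $\alpha$ now determines $(\alpha_j)_{j\in J}$. Let $E_\sigma$ be the set of pairs $(\alpha_{k+1},m)$ generated with positive probability by arms of $\mathcal A$ with signature $\sigma$. The sets $E_\sigma$ are disjoint.

An arm of $\mathcal A$ whose signature is constantly $a$ equals $a$ after index $j_{\ell-1}$. By property 1 it has law $P_u^a$, so its risk over the layer is preserved. For a non-constant signature $\sigma$, each $(a,m)\in E_\sigma$ has $P_u^a(m)=0$, by disjointness from the set for the constant signature $a$. We may therefore set $\kappa_u^a(1\mid m)=t_\sigma$ on $E_\sigma$. This preserves the remaining risks.

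The total number of classes is at most

$$
1+\sum_{f=1}^n3(2^{f+1}-1)=12\cdot2^n-3n-11\le12\cdot2^d.
$$

For $n\le2$, it is at most 31.

### S4.2 Lower bound on the number of classes

Section 7.2 gives the required member of $\mathcal N_1$. Suppose that a member of $\mathcal S_r$ has $\theta(\omega^i)=1$ for all $i\le d$.

Suppose that $P_u^1(m,Y=0)>0$ and $P_u^1(m',Y=0)>0$, where $m$ and $m'$ first differ at an index $i\le d$. In class $u$, arm $\omega^i$ reaches their common history $m_{<i}$ with positive probability. The binary variable $M_i$ then takes either the value $m_i$ or the value $m_i'$. In both cases, the subsequent kernels $\kappa_u^1$ lead to $Y=0$ with positive probability. This contradicts $\theta(\omega^i)=1$.

Thus, in each class, at most one value of $(M_1,\dots,M_d)$ occurs together with $Y=0$ under treatment. All $2^d$ values do so under $p_1$, and hence $r\ge2^d$. ∎

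## S5 Proof of Result 4

The proof combines the chain rule for mutual information with the orthogonality of martingale increments.

Fix a class $u$, a stage $i\le k$ and a history $g$ with $P_u^1(g)>0$. Let $\phi(x)$ be the probability of $Y=1$ when the process continues from $(g,x)$ using the kernels $\kappa_u^1$. With $\pi=\kappa_u^1(\cdot\mid g)$, define

$$
\Delta_i=\max_x\phi(x)-\min_x\phi(x),\qquad S_i=\operatorname{Var}_\pi(\phi),\qquad K_i=\mathrm{KL}\{\pi\,\|\,p_1(\cdot\mid g)\}.
$$

Regard these as functions of $(U,M_{<i})$, and take expectations given $A=1$. Then

$$
\tau_i^2\le E\Delta_i^2,\qquad \sum_iES_i\le\operatorname{Var}(Y\mid A=1)\le\tfrac14,\qquad\sum_iEK_i=I. \tag{S3}
$$

The first statement holds because the arms $\mathbf 1$ and $\omega^i$ differ only at stage $i$, so that $|\tau_i|\le E\Delta_i$ by (2). The second holds because $ES_i$ is the variance of the $i$th increment of the martingale $E(Y\mid U,M_1,\dots,M_i,A=1)$. The third is the chain rule.

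Let $\xi=\min_x\pi(x)$, attained at $x_0$. Keeping only a maximizer and a minimizer of $\phi$ in the variance gives $S_i\ge\xi\Delta_i^2/2$.

Put $q=p_1(x_0\mid g)$, so that $\varepsilon\le q\le1-\varepsilon$. For any $\eta\in(0,\lambda)$, merging all levels other than $x_0$ gives

$$
\begin{aligned}
K_i&\ge\xi\log\frac\xi q+(1-\xi)\log\frac{1-\xi}{1-q}\\
&\ge\lambda+\xi\log\xi-\xi\\
&\ge\lambda-\eta-\xi\log(1/\eta).
\end{aligned}
$$

The second line uses $\max(q,1-q)\le1-\varepsilon$ and $(1-\xi)\log(1-\xi)\ge-\xi$. The third uses $\xi\log(\eta/\xi)\le\eta-\xi$.

Since $\Delta_i\le1$, $K_i\ge0$ and $\eta<\lambda\le\log2<1$, multiplying by $\Delta_i^2$ yields

$$
(\lambda-\eta)\Delta_i^2\le K_i+2\log(1/\eta)\,S_i.
$$

By (S3),

$$
\sum_i\tau_i^2\le\frac{I+\tfrac12\log(1/\eta)}{\lambda-\eta}.
$$

Take $\eta=\lambda/(I+2)$. The right-hand side becomes

$$
\frac1\lambda\Big(1+\frac1{I+1}\Big)\Big(I+\tfrac12\log\frac{I+2}\lambda\Big),
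$$

which is at most the right-hand side of (4).

For the last assertion, let $U$ be uniform on $\{0,1\}^j$. For $i\le j$, put $M_i(1,g)=U_i$ and $M_i(0,g)=1-U_i$. Let the later mediators be independent fair bits. Put $Y(0,m)=0$ and $Y(1,m)=1\{(m_1,\dots,m_j)\ne U\}$. The observed mediators are independent fair bits, and $I=j\log2$. Finally, $\tau_i=-1$ for $i\le j$, and $\tau_i=0$ otherwise. ∎

## S6 Proof of Result 5

By continuity of (2), it suffices to approximate given kernels by positive ones while keeping the class weights and the observed law fixed. We do this for each treatment $a$ separately, and omit $a$ from the notation.

Let $Q_u$ be the law generated by mixing each kernel $\kappa_u$ with the uniform kernel, giving weight $\eta>0$ to the latter. Let $N_u=\{v:P_u(v)=0\}$, and put $O_u=Q_u(\cdot\mid N_u)$ when $N_u$ is nonempty.

Join two classes if their supports intersect, and consider the connected components of this graph. Because $p$ is strictly positive, the supports of the components partition the values of $V$.

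We perturb the table $w_uP_u(v)$. For each class with $N_u\ne\emptyset$, add $c_uO_u$ to row $u$, where $c_u>0$. At each $v$, subtract the total added from one class whose support contains $v$. This preserves $p$.

The constants $c_u$ can be chosen so that each component keeps its total mass. This is automatic if there is only one component. If there are several, every $N_u$ is nonempty, and

$$
T_{CC'}=\frac1{|C|}\sum_{u\in C}O_u(\text{support of }C')
$$

is a stochastic matrix with positive off-diagonal entries. It has a strictly positive stationary vector $\gamma$. Take $c_u=\gamma_C/|C|$ for $u\in C$. Component $C$ then gains $\gamma_C$ and loses $\sum_{C'}\gamma_{C'}T_{C'C}=\gamma_C$.

Within each component, restore the individual class weights by transferring mass along a spanning tree. Make each transfer at a point common to the two supports, so that $p$ is again preserved.

Now multiply the entire perturbation by a factor $\zeta>0$. Mass is subtracted only from entries that were positive, so all entries are positive for small $\zeta$. As $\zeta\to0$, the kernels at histories with $P_u(g)>0$ converge to the original ones. At a history with $P_u(g)=0$, all continuations lie in $N_u$, so the new kernel equals that of $Q_u$. Letting $\eta\to0$ completes the proof. ∎
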